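\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Convergence Rate of the Adaptive Frank--Wolfe Method for Relatively Smooth Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case convergence rate of the adaptive Frank--Wolfe method of Vyguzov and Stonyakin for relatively smooth convex functions. For a triangle scaling exponent $\gamma\in(1,2)$, the known error estimate after $N$ iterations is $O(N^{1-\gamma})$. We prove that the same method, under the same assumptions, has error $O(\min\{n,N\}^{2-\gamma}/N)$ on every compact convex set of dimension $n$. Thus the rate in any fixed dimension is $O(1/N)$ for every such $\gamma$. An example shows that the new estimate is attained for all $n\geq 2$ and all $N$, up to a factor depending only on $\gamma$. For the classical step size $2/(k+2)$ we obtain an $O(1/N)$ estimate with an explicit constant, which also covers $\gamma=1$.
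\end{abstract}

\section{Introduction}

Relative smoothness \cite{BBT,LFN} compares the curvature of an objective with that of a reference function, and so brings functions without a Lipschitz gradient within reach of first-order methods. The Frank--Wolfe method is attractive for such problems because it replaces the Bregman proximal subproblem by a linear one. Its known guarantees depend on the triangle scaling exponent $\gamma$ of the divergence (Definition~\ref{def:tse}), and they become arbitrarily slow as $\gamma$ approaches $1$.

The closest earlier results are the following.
\begin{itemize}
\item Vyguzov and Stonyakin \cite[Theorem 1]{VS} proposed Algorithm~\ref{alg} below. For $\gamma\in(1,2]$ and a divergence bounded by $R^2/2$, they proved
\begin{equation}\label{old}
f(x_N)-f^*\leq \Big(\frac{2}{N+2}\Big)^{\gamma-1}\max_{k<N}L_k\,R^2 ,
\end{equation}
where $L_k$ are the adaptive estimates of the smoothness constant. They later made the method adaptive in $\gamma$ as well \cite{VS2}.
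\item Takahashi, Pokutta and Takeda \cite{TPT} obtained the same exponent under a weaker, two-point scaling condition. It is also the exponent known for H\"older continuous gradients and for curvature of order $\gamma$ \cite{Nesterov,Xu,Pena}. The faster rates in \cite{VS,VS2,TPT,Pena,Zhao} need further hypotheses, such as relative strong convexity, error bounds or uniformly convex sets.
\item Krishnan, Lacoste-Julien and Sontag \cite{KLS} treated gradients whose Lipschitz constant grows like $\eta^{-a}$ on the feasible set contracted by the factor $1-\eta$. Their modified method has rate $O(N^{-1/(1+a)})$. Rates $O(1/N)$ with unbounded curvature are known under assumptions of self-concordance type \cite{DOSSS,ZF}, which we do not make.
\end{itemize}
In this paper we show that
\begin{itemize}
\item the right-hand side of \eqref{old} can be replaced by $C_\gamma LR^2\min\{n,N\}^{2-\gamma}/N$, where $n$ is the dimension, and this also bounds the best Frank--Wolfe gap (Theorem~\ref{thm:main});
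\item the step size $2/(k+2)$ gives the rate $O(n^{2-\gamma}/N)$ for all $\gamma\in[1,2)$ (Theorem~\ref{thm:open});
\item the estimate for Algorithm~\ref{alg} has the exact order in both $n$ and $N$ (Theorem~\ref{thm:lower}).
\end{itemize}
For example, for $\gamma=1.1$ the number of iterations sufficient for accuracy $\varepsilon$ drops from $O(\varepsilon^{-10})$ to $O(\min\{\varepsilon^{-10},\,n^{0.9}/\varepsilon\})$.

The proof of \eqref{old} charges the worst possible curvature to every step. We construct a bounded potential that decreases whenever a step meets large curvature, so such steps must be rare.

We use the following notation.
\begin{itemize}
\item $Q$ is a compact convex set of dimension $n\geq1$. The objective $f$ and the reference function $h$ are convex and differentiable on $Q$, and $f^*=\min_Q f$.
\item $V(x,y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$ is the Bregman divergence.
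\item At an iterate $x_k$, the point $s_k$ minimizes $\ip{\nabla f(x_k)}{\cdot}$ over $Q$, and
\[
d_k=s_k-x_k,\qquad v_k=V(s_k,x_k),\qquad \delta_k=f(x_k)-f^*,\qquad G_k=-\ip{\nabla f(x_k)}{d_k}.
\]
The number $G_k$ is the Frank--Wolfe gap. By convexity, $\delta_k\leq G_k$.
\item $r=\gamma-1$ and $p=2-\gamma$, so that $p+r=1$. The letter $C$ denotes positive constants that depend only on $\gamma$ and may change from line to line.
\end{itemize}

\begin{definition}[\cite{BBT,LFN}]
The function $f$ is $L$-smooth relative to $h$, where $L>0$, if
\begin{equation}\label{smooth}
f(x)\leq f(y)+\ip{\nabla f(y)}{x-y}+LV(x,y)\qquad\forall x,y\in Q.
\end{equation}
\end{definition}

\begin{definition}[\cite{HRX}]\label{def:tse}
The divergence $V$ has triangle scaling exponent $\gamma$ on $Q$ if
\begin{equation}\label{tse}
V\big((1-\theta)x+\theta z,\,(1-\theta)x+\theta\tilde z\big)\leq\theta^\gamma V(z,\tilde z)\qquad\forall x,z,\tilde z\in Q,\ \theta\in[0,1].
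\end{equation}
We call $x$ the center and $\theta$ the ratio in \eqref{tse}.
\end{definition}

As in \cite{VS}, we also assume that for some $R>0$
\begin{equation}\label{diam}
V(x,y)\leq R^2/2\qquad\forall x,y\in Q.
\end{equation}

\section{Algorithm}

Algorithm~\ref{alg} is the method of \cite{VS}. In the degenerate cases we use the natural conventions. If $G_k=0$, then $x_k$ is optimal and the method stays there. If $G_k>0$ and $v_k=0$, then $\alpha_k=1$.

\begin{algorithm}[!ht]
\caption{The adaptive Frank--Wolfe method of \cite{VS}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$, $L_{-1}>0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Compute $s_k$, $d_k$, $v_k$, $G_k$ and set $L_k=L_{k-1}/2$.
\STATE Set $\alpha_k=\min\big\{\big(G_k/(2L_kv_k)\big)^{1/(\gamma-1)},\,1\big\}$.
\IF{$f(x_k+\alpha_kd_k)>f(x_k)-\alpha_kG_k+\alpha_k^\gamma L_kv_k$}
\STATE Reject the trial: double $L_k$ and return to line 3.
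\ENDIF
\STATE Set $x_{k+1}=x_k+\alpha_kd_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Replacing $h$, $f$, $L_k$ by $2h/R^2$, $2f/(LR^2)$, $L_k/L$ does not change the iterates. In all lemmas and proofs of this section we therefore assume \eqref{smooth} and \eqref{tse} with
\begin{equation}\label{normal}
L=1,\qquad V\leq1\ \text{ on } Q\times Q,\qquad 1\leq\gamma<2 .
\end{equation}

\subsection{Auxiliary lemmas}

The first five lemmas concern only $h$ and $Q$. We begin with an infinitesimal form of triangle scaling.

\begin{lemma}\label{lem:concave}
For every $s\in Q$, the function $q_s(z)=\gamma h(z)+\ip{\nabla h(z)}{s-z}$ is concave on $Q$.
\end{lemma}

\begin{proof}
For $b\in(0,1)$ let $\rho_b(z)=(1-b)^\gamma h(z)-h(bs+(1-b)z)$. By \eqref{tse},
\[
\rho_b(z)-\rho_b(\tilde z)-\ip{\nabla\rho_b(\tilde z)}{z-\tilde z}
=(1-b)^\gamma V(z,\tilde z)-V\big(bs+(1-b)z,\,bs+(1-b)\tilde z\big)\geq0 .
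\]
So $\rho_b$ is convex. As $b\downarrow0$, the functions $\rho_b/b$ converge pointwise to $-q_s$.
\end{proof}

Given $x,s\in Q$, write $x(t)=x+t(s-x)$ and $\varphi(t)=V(x(t),x)$ for $t\in[0,1]$. The function $\varphi$ is convex and differentiable, $\varphi(0)=\varphi'(0)=0$, and \eqref{tse} gives
\begin{equation}\label{two}
0\leq\varphi(t)\leq t^\gamma V(s,x).
\end{equation}
We measure the curvature met by a step of size $\alpha\in(0,1]$ by
\[
\kappa(\alpha)=\kappa(x,s,\alpha)=\frac{\gamma\varphi(\alpha)+(1-\alpha)\varphi'(\alpha)}{\alpha}.
\]
A direct computation shows that
\begin{equation}\label{slope}
\frac{q_s(x(\alpha))-q_s(x)}{\alpha}=\kappa(\alpha)+r\ip{\nabla h(x)}{s-x}.
\end{equation}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is nonincreasing on $(0,1]$, and
\begin{align}
V(x(t),x)&\leq t^2\kappa(\alpha) &&\text{for } 0<\alpha\leq t\leq1,\label{quad}\\
\kappa(\beta)&\leq4\beta^{-p}\,V(s,x) &&\text{for } 0<\beta\leq1/2.\label{crude}
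\end{align}
\end{lemma}

\begin{proof}
Monotonicity follows from \eqref{slope} and Lemma~\ref{lem:concave}. Since $\varphi'(t)\geq\varphi(t)/t$ and $\gamma\geq1$, we have $t\kappa(t)\geq\varphi(t)+(1-t)\varphi(t)/t=\varphi(t)/t$. Together with $\kappa(t)\leq\kappa(\alpha)$, this gives \eqref{quad}.

Let $v=V(s,x)$. Convexity and \eqref{two} give $\varphi'(\beta)\leq\varphi(2\beta)/\beta\leq4\beta^rv$. Hence $\beta\kappa(\beta)\leq2\beta^{1+r}v+4(1-\beta)\beta^rv\leq4\beta^rv$, which is \eqref{crude}.
\end{proof}

The potential will be assembled from the functions
\[
\Psi_{u,b}(z)=\frac1b\,V\big(z+b(u-z),\,z\big),\qquad u\in Q,\quad b\in(0,1].
\]
A step towards any point of $Q$ can increase them only slightly.

\begin{lemma}\label{lem:psi}
We have $0\leq\Psi_{u,b}\leq b^r$ on $Q$. For all $x,s\in Q$ and $t\in[0,1]$,
\[
\Psi_{u,b}(x(t))\leq\Psi_{u,b}(x)+2tb^r .
\]
\end{lemma}

\begin{proof}
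The first claim follows from \eqref{two} and \eqref{normal}. For the second, consider the points of $Q$
\[
z=x(t),\quad y=z+b(u-z),\quad z'=z+b(s-z),\quad y'=(1-t)\big(x+b(u-x)\big)+ts .
\]
They satisfy $y-y'=tb(u-s)=t(y-z')$. By convexity of $V(\cdot,z)$,
\begin{equation}\label{psi1}
b\,\Psi_{u,b}(z)=V(y,z)\leq V(y',z)+t\ip{\nabla h(y)-\nabla h(z)}{y-z'} .
\end{equation}
Inequality \eqref{tse} with center $s$ and ratio $1-t$ gives $V(y',z)\leq b\,\Psi_{u,b}(x)$. The three-point identity, followed by \eqref{tse} with center $z$ and ratio $b$, gives
\[
\ip{\nabla h(y)-\nabla h(z)}{y-z'}=V(z',y)+V(y,z)-V(z',z)\leq b^\gamma V(s,u)+b^\gamma V(u,z)\leq2b^\gamma .
\]
Substitute both bounds into \eqref{psi1} and divide by $b$.
\end{proof}

The dimension enters only through the next lemma. It is a form of the Kiefer--Wolfowitz theorem on optimal designs \cite{KW}, and we recall the proof.

\begin{lemma}\label{lem:design}
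There are finitely many points $u_j\in Q$ and weights $w_j>0$ with $\sum_jw_j=n+1$ such that every $s\in Q$ admits coefficients $c_j\in[-1,1]$ with
\[
\sum_jw_jc_ju_j=s,\qquad\sum_jw_jc_j=1,\qquad\sum_jw_jc_j^2\leq1 .
\]
\end{lemma}

\begin{proof}
Identify the affine hull of $Q$ with $\mathbb R^n$ and write $\hat u=(1,u)\in\mathbb R^{n+1}$. Let $W$ maximize the determinant over the compact set $\operatorname{conv}\{(n+1)\hat u\hat u^\top:u\in Q\}$. Then $W$ is positive definite, and $W=\sum_jw_j\hat u_j\hat u_j^\top$ for some $u_j\in Q$ and $w_j>0$ with $\sum_jw_j=n+1$. The first-order optimality condition for $\log\det$ reads $\hat s^\top W^{-1}\hat s\leq1$ for all $s\in Q$.

Put $c_j=\hat u_j^\top W^{-1}\hat s$. The Cauchy--Schwarz inequality gives $|c_j|\leq1$. Moreover, $\sum_jw_jc_j\hat u_j=\hat s$ and $\sum_jw_jc_j^2=\hat s^\top W^{-1}\hat s\leq1$.
\end{proof}

The following lemma is the key step. However short a step is, its curvature exceeds the level $6\beta^{-p}V(s,x)$ only by an amount controlled by a potential.

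\begin{lemma}\label{lem:potential}
Let $0<\beta\leq1/(n+1)$ and $A_\beta=4(n+1)\beta^r/p$. There is a function $\Phi_\beta:Q\to[0,A_\beta]$ such that, for all $x,s\in Q$ and $\alpha\in(0,1]$, the quantity
\[
E_\beta(x,s,\alpha)=\frac{\Phi_\beta(x)-\Phi_\beta(x(\alpha))}{\alpha}+2A_\beta
\]
is nonnegative and
\begin{equation}\label{key}
\kappa(x,s,\alpha)\leq6\beta^{-p}\,V(s,x)+E_\beta(x,s,\alpha).
\end{equation}
\end{lemma}

\begin{proof}
1) \emph{The potential.} Let $B=\{1,\frac12,\frac14,\ldots\}\cap[\beta,1]$. With $u_j,w_j$ from Lemma~\ref{lem:design}, define
\[
\Phi_\beta=\sum_j\sum_{b\in B}\frac{2\beta w_j}{b}\,\Psi_{u_j,b}.
\]
Since $1-2^{-p}\geq p/2$ for $p\in(0,1]$,
\begin{equation}\label{weights}
\sum_j\sum_{b\in B}\frac{2\beta w_j}{b}\,b^r=2(n+1)\beta\sum_{b\in B}b^{-p}\leq\frac{2(n+1)\beta^{r}}{1-2^{-p}}\leq A_\beta .
\end{equation}
Thus $0\leq\Phi_\beta\leq A_\beta$. Fix $x,s,\alpha$, let $v=V(s,x)$, and put
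\[
\Gamma(u,b)=\frac{\Psi_{u,b}(x)-\Psi_{u,b}(x(\alpha))}{\alpha}+2b^r .
\]
Lemma~\ref{lem:psi} says that $\Gamma(u,b)\geq0$. By \eqref{weights},
\begin{equation}\label{gamma}
0\leq\sum_j\sum_{b\in B}\frac{2\beta w_j}{b}\,\Gamma(u_j,b)\leq E_\beta(x,s,\alpha).
\end{equation}
If $\alpha\geq\beta$, then \eqref{key} now follows from Lemma~\ref{lem:kappa}. Assume from here on that $\alpha<\beta$.

2) \emph{An estimate for one point $u$.} For a function $F$ on $Q$ put
\[
\Lambda F=\frac{F(x(\alpha))-F(x)}{\alpha}-\frac{F(x(\beta))-F(x)}{\beta}.
\]
This functional is linear. It is nonnegative on concave functions and nonpositive on convex ones. For $u\in Q$ and $b\in(0,1]$, the definition of $\Psi_{u,b}$ can be rewritten as
\[
q_u(z)=\Big[\gamma h(z)+\frac1b\,h\big(z+b(u-z)\big)\Big]-\frac1b\,h(z)-\Psi_{u,b}(z).
\]
The expression in brackets is convex in $z$. By \eqref{two}, $-\Lambda h=\varphi(\beta)/\beta-\varphi(\alpha)/\alpha\leq\beta^rv$. Lemma~\ref{lem:psi} with $t=\beta$ gives $-\Lambda\Psi_{u,b}\leq\Gamma(u,b)$. Together with Lemma~\ref{lem:concave}, this yields
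\begin{equation}\label{one}
0\leq\Lambda q_u\leq\frac{\beta^rv}{b}+\Gamma(u,b).
\end{equation}

3) \emph{Summation over the design.} Take the coefficients $c_j$ of $s$ from Lemma~\ref{lem:design}. The function $q_s$ depends affinely on $s$, so $q_s=\sum_jw_jc_jq_{u_j}$. By \eqref{slope} and the left inequality in \eqref{one},
\[
\kappa(\alpha)-\kappa(\beta)=\Lambda q_s\leq\sum_{j:\,c_j>0}w_jc_j\,\Lambda q_{u_j}.
\]
For $c_j>0$ the number $\min\{1,\beta/c_j\}$ lies in $[\beta,1]$. Round it up to the nearest element $b_j$ of $B$. Then
\[
c_j\leq\frac{2\beta}{b_j},\qquad\frac{c_j}{b_j}\leq\max\Big\{c_j,\frac{c_j^2}{\beta}\Big\}\leq\beta+\frac{c_j^2}{\beta}.
\]
Applying \eqref{one} with $(u,b)=(u_j,b_j)$, and then Lemma~\ref{lem:design} and \eqref{gamma}, we get
\begin{align*}
\kappa(\alpha)-\kappa(\beta)&\leq\beta^rv\sum_jw_j\Big(\beta+\frac{c_j^2}{\beta}\Big)+\sum_{j:\,c_j>0}\frac{2\beta w_j}{b_j}\,\Gamma(u_j,b_j)\\
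&\leq\beta^rv\Big((n+1)\beta+\frac1\beta\Big)+E_\beta(x,s,\alpha)\leq2\beta^{-p}v+E_\beta(x,s,\alpha).
\end{align*}
Adding \eqref{crude} proves \eqref{key}.
\end{proof}

\subsection{The main estimate}

We return to Algorithm~\ref{alg}. In the lemmas of this subsection $1<\gamma<2$, $L_{-1}\leq2$, and the gaps $G_k$ are positive. We first record the basic properties of the method, which essentially come from \cite{VS}.

\begin{lemma}\label{lem:basic}
Every iteration terminates with $L_k\leq2$, and
\begin{equation}\label{armijo}
f(x_{k+1})\leq f(x_k)-\tfrac12\alpha_kG_k .
\end{equation}
Moreover, $\delta_1\leq4$ and $G_1\leq5$.
\end{lemma}

\begin{proof}
By \eqref{smooth} and \eqref{two}, a trial with $L_k\geq1$ is never rejected. This gives termination and, by induction, $L_k\leq2$. Line 3 ensures $\alpha_k^rL_kv_k\leq G_k/2$, so an accepted step satisfies \eqref{armijo}.

By \eqref{smooth}, $f^*\leq f(s_k)\leq f(x_k)-G_k+1$. Hence $G_k\leq\delta_k+1$, and $\delta_1\leq1$ if $\alpha_0=1$. If $\alpha_0<1$, then $\delta_1\leq\delta_0\leq G_0<2L_0v_0\leq4$.
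\end{proof}

The method lowers $L_k$ by at most one half per iteration. One rejection can therefore be followed by many needlessly short steps, and the next lemma has to count these too.

\begin{lemma}\label{lem:block}
Let $0<\varepsilon\leq1$ and $D=(n+1)^p$. Let $I$ be a set of consecutive iterations such that $G_k\geq\varepsilon$ for all $k\in I$ and $\sum_{k\in I}\alpha_k\leq1/2$. Then $|I|\leq CD/\varepsilon$.
\end{lemma}

\begin{proof}
For $k\in I$ we have $\alpha_k<1$, so $v_k>0$ and $G_k=2L_kv_k\alpha_k^r$. Put
\[
\kappa_k=\kappa(x_k,s_k,\alpha_k),\qquad\lambda_k=\Big(\frac{\varepsilon}{2L_k}\Big)^{1/r},\qquad\tau=\frac{\varepsilon}{D}\leq1 .
\]
Then
\begin{equation}\label{lambda}
\Big(\frac{\lambda_k}{\alpha_k}\Big)^r=\frac{\varepsilon v_k}{G_k}\leq v_k\leq1 .
\end{equation}

1) \emph{Curvature along the trajectory.} For $m=0,1,\ldots$ apply Lemma~\ref{lem:potential} with $\beta_m=2^{-m}/(n+1)$, and write $E_{k,m}=E_{\beta_m}(x_k,s_k,\alpha_k)$. The potential telescopes, so
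\[
\sum_{k\in I}\alpha_kE_{k,m}\leq2A_{\beta_m}=\frac8p\,D\,2^{-rm}.
\]
Hence the numbers $Y_k=1+D^{-1}\sum_{m\geq0}2^{rm/2}E_{k,m}$ are finite, are at least $1$, and satisfy
\begin{equation}\label{Y}
\sum_{k\in I}\alpha_kY_k\leq C .
\end{equation}
By \eqref{key}, $\kappa_k\leq D\,(6\cdot2^{pm}v_k+2^{-rm/2}Y_k)$ for every $m\geq0$. Since $Y_k/v_k\geq1$, we can choose $m\geq0$ with $2^m\leq(Y_k/v_k)^{1/(p+r/2)}<2^{m+1}$. This gives
\begin{equation}\label{interp}
\kappa_k\leq8D\,v_k^{\xi}\,Y_k^{1-\xi},\qquad\text{where }\ \xi=\frac{r}{2p+r}\in(0,1).
\end{equation}

2) \emph{Iterations with a rejection.} Let $J\subseteq I$ be the set of iterations in which some trial is rejected, and let $j\in J$. The last rejected trial used the constant $L_j/2$ and the step $t=\min\{1,2^{1/r}\alpha_j\}\geq\alpha_j$. By line 4, \eqref{smooth} and \eqref{quad},
\[
\tfrac12\,t^\gamma L_jv_j<V(x_j+td_j,x_j)\leq t^2\kappa_j .
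\]
Therefore $G_j=2L_jv_j\alpha_j^r\leq4t^p\alpha_j^r\kappa_j\leq C\alpha_j\kappa_j$. We combine this with \eqref{lambda} and \eqref{interp}, and then use $1/v_j\leq(\alpha_j/\lambda_j)^r$ and $Y_j\geq1$:
\[
\tau=\frac{G_j}{Dv_j}\Big(\frac{\lambda_j}{\alpha_j}\Big)^r
\leq C\alpha_j\Big(\frac{Y_j}{v_j}\Big)^{1-\xi}\Big(\frac{\lambda_j}{\alpha_j}\Big)^r
\leq C\alpha_jY_j^{1-\xi}\Big(\frac{\lambda_j}{\alpha_j}\Big)^{r\xi}
\leq C(\alpha_jY_j)^{1-r\xi}\lambda_j^{r\xi}.
\]
Let $\sigma=r\xi/(1-r\xi)>0$. Raising the last inequality to the power $1+\sigma=1/(1-r\xi)$ gives $(\tau/\lambda_j)^\sigma\leq C\alpha_jY_j/\tau$. By \eqref{Y},
\begin{equation}\label{rej}
\sum_{j\in J}(\tau/\lambda_j)^\sigma\leq C/\tau .
\end{equation}

3) \emph{Counting.} We divide $I$ into three parts.

The first part consists of the indices with $\lambda_k\geq\tau$. For these $\alpha_k\geq\tau$ by \eqref{lambda}, so there are at most $1/(2\tau)$ of them.

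The second part consists of the indices with $\lambda_k<\tau$ that precede all elements of $J$. If such a $k$ is the $i$-th element of $I$, then $L_k\leq2^{1-i}$. On the other hand, $\lambda_k<1$ forces $L_k>\varepsilon/2$. Hence $i\leq2^i<4/\varepsilon$, and there are at most $4/\varepsilon$ such indices.

For each remaining $k$ we have $\lambda_k<\tau$, and there is a last $j\in J$ with $j\leq k$. Then $L_k=2^{j-k}L_j$, that is, $\lambda_k=2^{(k-j)/r}\lambda_j$. Since $(\tau/\lambda_k)^\sigma>1$, the number of these indices is at most
\[
\sum_{j\in J}(\tau/\lambda_j)^\sigma\sum_{i\geq0}2^{-i\sigma/r}\leq C/\tau
\]
by \eqref{rej}. Adding the three bounds gives $|I|\leq CD/\varepsilon$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let \eqref{smooth}, \eqref{tse} and \eqref{diam} hold with $1<\gamma<2$, and let $L_{-1}\leq2L$. There is a constant $C_\gamma$, depending only on $\gamma$, such that for every $x_0\in Q$ the iterates of Algorithm~\ref{alg} satisfy
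\begin{equation}\label{main}
f(x_N)-f^*\leq\min_{1\leq k\leq N}G_k\leq C_\gamma\,LR^2\,\frac{\min\{n,N\}^{2-\gamma}}{N}\qquad\forall N\geq1 .
\end{equation}
\end{theorem}

\begin{proof}
The first inequality holds because $\delta_k\leq G_k$ and $\delta_k$ is nonincreasing. For the second, let $G^*=\min_{1\leq k\leq N}G_k$. We may assume \eqref{normal} and $G^*>0$, and then $G_0>0$ too.

Iterations $0,\ldots,N$ also form a run of the method on $Q'=\operatorname{conv}\{x_0,s_0,\ldots,s_N\}$, and $1\leq\dim Q'\leq\min\{n,N+1\}$. So Lemma~\ref{lem:block} applies to them with
\[
D=(\dim Q'+1)^p\leq3\min\{n,N\}^p .
\]

Let $0<\varepsilon\leq1$. Consider a set $K\subseteq\{1,\ldots,N\}$ of consecutive indices such that $G_k\geq\varepsilon$ on $K$ and $\delta_k\leq4\varepsilon$ at the first index of $K$. By \eqref{armijo}, $\sum_{k\in K}\alpha_k\leq8$. Remove from $K$ its longest initial segment with step sum at most $1/2$ (possibly empty), together with the next index if there is one, and repeat. Every round except possibly the last removes a step sum greater than $1/2$, so there are at most $17$ rounds. Lemma~\ref{lem:block} gives
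\begin{equation}\label{phase}
|K|\leq CD/\varepsilon .
\end{equation}

For $i\geq0$ let $k_i$ be the first $k\in\{1,\ldots,N\}$ with $G_k\leq2^{-i}$, or $N+1$ if there is none. Put $k_{-1}=1$. If the set $K=\{k_{i-1},\ldots,k_i-1\}$ is nonempty, it satisfies the conditions above with $\varepsilon=2^{-i}$. Indeed, $\delta_1\leq4$ for $i=0$, and $\delta_{k_{i-1}}\leq G_{k_{i-1}}\leq2\varepsilon$ for $i\geq1$. Summing \eqref{phase}, we obtain $k_i-1\leq CD\,2^i$.

Take the least $i\geq0$ with $2^{-i}<G^*$. Then $k_i=N+1$. Since $G^*\leq G_1\leq5$, we have $2^i\leq\max\{1,2/G^*\}\leq5/G^*$. Hence $N\leq CD/G^*$, which is \eqref{main}.
\end{proof}

\begin{remark}
The condition $L_{-1}\leq2L$ is the one used in \cite{VS} to bound the constants $L_k$ in \eqref{old}. For arbitrary $L_{-1}$, the theorem holds with $L$ replaced by $\max\{L,L_{-1}/2\}$.
\end{remark}

\begin{remark}
For $N\leq n$, the estimates \eqref{old} and \eqref{main} have the same order. For $N>n$, the new one gains the factor $(n/N)^{2-\gamma}$. At $\gamma=2$ this factor equals $1$ and \eqref{old} already has the right order. We have not tried to optimize $C_\gamma$, and the value given by the proof is unbounded near both ends of $(1,2)$.
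\end{remark}

\subsection{Convergence with the classical step size}

Lemma~\ref{lem:potential} does not depend on how the steps are chosen. It therefore applies to the standard Frank--Wolfe method, which uses neither $h$, $L$ nor $\gamma$.

\begin{theorem}\label{thm:open}
Let \eqref{smooth}, \eqref{tse} and \eqref{diam} hold with $1\leq\gamma<2$. Let $x_0\in Q$ and $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k=2/(k+2)$. Then
\[
f(x_N)-f^*\leq\frac{36}{2-\gamma}\cdot\frac{LR^2\,(n+1)^{2-\gamma}}{N+1}\qquad\forall N\geq1 .
\]
\end{theorem}

\begin{proof}
Assume \eqref{normal}. Take $\beta=1/(n+1)$ and write $A=A_\beta=4(n+1)^p/p$, $\Phi_k=\Phi_\beta(x_k)$ and $\kappa_k=\kappa(x_k,s_k,\alpha_k)$. Since $6\beta^{-p}\leq2A$, inequality \eqref{key} gives
\[
\alpha_k\kappa_k\leq\Phi_k-\Phi_{k+1}+4A\alpha_k .
\]
By \eqref{smooth}, \eqref{quad} and $\delta_k\leq G_k$, we have $\delta_{k+1}\leq(1-\alpha_k)\delta_k+\alpha_k^2\kappa_k$. Multiplying by $(k+1)(k+2)$ and using $(k+1)\alpha_k\leq2$, we get
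\[
(k+1)(k+2)\delta_{k+1}\leq k(k+1)\delta_k+2(k+1)(\Phi_k-\Phi_{k+1})+16A .
\]
Now $\sum_{k<N}(k+1)(\Phi_k-\Phi_{k+1})=\sum_{k<N}\Phi_k-N\Phi_N\leq NA$. Summation therefore gives $N(N+1)\delta_N\leq18NA$. Undoing the normalization multiplies the bound by $LR^2/2$.
\end{proof}

\begin{remark}
The case $\gamma=1$, in which a bound of the form \eqref{old} gives no convergence, includes every jointly convex divergence. An example is the Kullback--Leibler divergence on the set of probability vectors with all entries at least $\eta>0$. There $V\leq\ln(1/\eta)$, so the bound of Theorem~\ref{thm:open} is logarithmic in $1/\eta$, although the Lipschitz constant of $\nabla h$ grows like $1/\eta$.
\end{remark}

\section{Examples}

We give two worst-case examples. The first shows that Theorem~\ref{thm:main} is sharp. The second shows that it cannot be deduced from curvature of order $\gamma$ alone. Both use the zigzagging near a face that goes back to Canon and Cullum \cite{CC}, and the first combines it with a variant of the simplex example in \cite{Jaggi}.

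In both examples $Q$ is a simplex and the linear minimization oracle returns vertices. We allow any steps $\alpha_k\in[0,1]$ that satisfy \eqref{armijo}, in particular those of Algorithm~\ref{alg}. The difference $f-h$ will be linear, so $f(x_{k+1})=f(x_k)-\alpha_kG_k+V(x_{k+1},x_k)$. Then \eqref{armijo} gives $V(x_{k+1},x_k)\leq\frac12\alpha_kG_k\leq f(x_k)-f(x_{k+1})$, and hence
\begin{equation}\label{budget}
\sum_{k<N}V(x_{k+1},x_k)\leq\delta_0 .
\end{equation}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $1<\gamma\leq2$, $n\geq2$ and $N\geq1$. There are an $n$-dimensional simplex $Q$, a point $x_0\in Q$, and convex functions $f,h$ satisfying \eqref{smooth}, \eqref{tse} and \eqref{diam} with $L=1$ and $R=2$, such that every Frank--Wolfe run of the kind just described has
\[
f(x_N)-f^*\geq\frac{\gamma-1}{1280}\,LR^2\,\frac{\min\{n,N\}^{2-\gamma}}{N}.
\]
\end{theorem}

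\begin{proof}
Let $m=\min\{n,N\}$ and $\varepsilon=rm^p/(160N)$. Write points as $x=(y,z)\in\mathbb R^n\times\mathbb R$. Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb R^n$, let $\bar y=(1/n,\ldots,1/n)$, and put
\[
x_0=(\bar y,1),\qquad Q=\operatorname{conv}\{x_0,(e_1,0),\ldots,(e_n,0)\},\qquad h(x)=\sum_{i=1}^n|y_i|^\gamma,\qquad f(x)=h(x)+\varepsilon z .
\]
Condition \eqref{smooth} holds with $L=1$. For $x,\tilde x\in Q$,
\[
V(x,\tilde x)=\sum_i\big(y_i^\gamma+r\tilde y_i^\gamma-\gamma\tilde y_i^{\,r}y_i\big)
=\gamma r\sum_{i:\,y_i\neq\tilde y_i}(y_i-\tilde y_i)^2\int_0^1(1-t)\big(\tilde y_i+t(y_i-\tilde y_i)\big)^{-p}\,dt .
\]
The first expression is at most $1+r\leq2$, which is \eqref{diam}. In the second expression, a contraction with ratio $\theta\in(0,1]$ and center in $Q$ multiplies each square by $\theta^2$. It multiplies each integral by at most $\theta^{-p}$, because the center has nonnegative coordinates. This proves \eqref{tse}.

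The minimum of $f$ is attained at $(\bar y,0)$. Thus $\delta_0=\varepsilon$ and $f(x)-f^*\geq\varepsilon z$ on $Q$.

At a point $(y,z)\in Q$, the linear form given by the gradient takes the value $\gamma y_i^r$ at $(e_i,0)$. Its value at $x_0$ is the mean of these values plus $\varepsilon$. So the oracle returns a vertex $(e_i,0)$ with minimal $y_i$, and then $y_i\leq1/n\leq1/2$. The step raises this coordinate by at least $\alpha_k/2$, to a value at most $1/n+\alpha_k$. Keeping only its contribution to $V$, we get
\begin{equation}\label{cost}
V(x_{k+1},x_k)\geq\frac r8\,\alpha_k^2\Big(\frac1n+\alpha_k\Big)^{-p}.
\end{equation}

Suppose that $\sum_{k<N}\alpha_k>1/2$. Then the steps with $\alpha_k\geq1/(4N)$ have sum greater than $1/4$. The function $\alpha(1/n+\alpha)^{-p}$ is increasing, and at $\alpha=1/(4N)$ it is at least $m^p/(5N)$. By \eqref{budget} and \eqref{cost},
\[
\varepsilon>\frac r8\cdot\frac14\cdot\frac{m^p}{5N}=\varepsilon,
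\]
a contradiction. Hence the last coordinate of $x_N$ is $\prod_{k<N}(1-\alpha_k)\geq1-\sum_{k<N}\alpha_k\geq1/2$. Therefore $\delta_N\geq\varepsilon/2$, which is the claimed bound.
\end{proof}

\subsection{Curvature of order $\gamma$ is not sufficient}

The proof of \eqref{old} uses triangle scaling only through \eqref{two}, that is, to bound $V(x+\alpha(s-x),x)$ by $O(\alpha^\gamma)$. Such a bound by itself does not give a rate better than $N^{1-\gamma}$, even in the plane. Take
\[
Q=\operatorname{conv}\{(0,1),(1,0),(-1,0)\},\qquad x_0=(0,1),\qquad h(y,z)=|y|^\gamma,\qquad f=h+\varepsilon z,
\]
where $1<\gamma<2$ and $\varepsilon=rN^{-r}/32$. The gradient of $h$ is H\"older continuous of order $r$, so the $O(\alpha^\gamma)$ bound holds with a constant independent of $N$. Also $f^*=0$ and $\delta_0=\varepsilon$.

Write $x_k=(y_k,z_k)$. The oracle returns $(\pm1,0)$, with the sign opposite to that of $y_k$ when $y_k\neq0$. So $y$ moves by $\ell_k=\alpha_k(1+|y_k|)\geq\alpha_k$. Call step $k$ \emph{crossing} if $y_ky_{k+1}\leq0$. A crossing step has $|y_{k+1}|\leq\alpha_k$, and any other step has $|y_{k+1}|\leq|y_k|-\alpha_k$. Since $y_0=0$, the crossing steps carry at least half of $\sum_{k<N}\alpha_k$. A crossing step stays in $[-\ell_k,\ell_k]$, so it has $V(x_{k+1},x_k)\geq\frac{\gamma r}{2}\ell_k^\gamma\geq\frac r2\alpha_k^\gamma$.

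If $\sum_{k<N}\alpha_k>1/2$, then \eqref{budget} and H\"older's inequality give $\varepsilon>\frac r2\,4^{-\gamma}N^{-r}\geq\varepsilon$, which is impossible. Hence $z_N\geq1/2$ and
\[
f(x_N)-f^*\geq\frac{\gamma-1}{64}\,N^{1-\gamma}.
\]

\section{Conclusion}

We have shown that the worst-case error of the adaptive Frank--Wolfe method of \cite{VS} in dimension $n\geq2$ equals $LR^2\min\{n,N\}^{2-\gamma}/N$, up to factors depending only on $\gamma$. The previously known exponent $\gamma-1$ describes only the first $n$ iterations. After them the method has the rate $1/N$ of the smooth case, with no assumption on the growth of the objective, the shape of the feasible set or the position of the solution. The classical step size satisfies the same $O(n^{2-\gamma}/N)$ bound, also for $\gamma=1$. Our lower bound applies to Frank--Wolfe steps with the sufficient decrease property \eqref{armijo}, and it does not exclude faster methods that use the linear oracle in other ways.

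\end{document}
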